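\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\mR}{\mathbb R}
\newcommand{\mC}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\step}[1]{\medskip\noindent{\it Step #1:}}

\title[Exact cost of fast controls for a nonlinear KdV system]{The exact cost of fast controls of a nonlinear KdV system below the first critical length}
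\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the nonlinear KdV equation on $(0,L)$ with homogeneous Dirichlet conditions and a right Neumann control. Assume that $L<2\pi$, and that the initial datum is null controllable and does not vanish identically near $x=L$. We prove that the least $L^2$-norm of a null control in time $T$ is $(3+o(1))L^{3/2}/T$ as $T\to0$. The leading term does not depend on the datum. The upper bound is obtained by gluing a forward and a backward solution along a moving strip. For the lower bound, the Lax pair leads to an extremal problem for the half-Laplacian, which we solve explicitly.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $L>0$ and $T>0$. This paper is about the size, for small $T$, of the controls of the Korteweg--de Vries (KdV) system
\be\label{sys}
\left\{\begin{array}{cl}
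y_t+y_x+y_{xxx}+yy_x=0&\mbox{ in }(0,T)\times(0,L),\\[4pt]
y(\cdot,0)=y(\cdot,L)=0,\quad y_x(\cdot,L)=u&\mbox{ in }(0,T),\\[4pt]
y(0,\cdot)=y_0&\mbox{ in }(0,L).
\end{array}\right.
\ee
States and controls are real. For $y_0\in L^2(0,L)$ and $u\in L^2(0,T)$, the system has exactly one solution in
$$
X_T=C([0,T];L^2(0,L))\cap L^2((0,T);H^1_0(0,L)).
$$
With the convention $\inf\emptyset=+\infty$, the cost of going from $y_0$ to $y_1$ is
$$
\cC(T,y_0,y_1)=\inf\big\{\|u\|_{L^2(0,T)};\ y(T,\cdot)=y_1\big\}.
$$

Local controllability of \eqref{sys} goes back to Rosier \cite{Rosier}. It holds in every time when $L$ avoids a discrete set of critical lengths, the smallest of which is $2\pi$. For such $L$, Nguyen \cite{Nguyen} proved upper and lower bounds of the form $Ce^{c/\sqrt T}$ for the cost of the linearized system. He transferred them from a skew-adjoint system, whose cost had been studied by Lissy \cite{Lissy}; see Loyola \cite{Loyola} for a further use of this argument. Nguyen also obtained the same bounds for \eqref{sys}, under smallness conditions which depend on $T$ \cite[Theorem 1.2]{Nguyen}.

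These conditions leave open what a \emph{given} datum costs as $T\to0$. Does the cost have an asymptotic equivalent, and how does it depend on the datum? We answer this for $L<2\pi$ and for data whose support contains the controlled end.

Not every datum can be driven to rest. Let $\mu_1(y)$ be the first Dirichlet eigenvalue of $-\partial_x^2-y/6$ in $(0,L)$, and set
$$
\cO=\big\{y\in L^2(0,L);\ \mu_1(y)>1/4\big\}.
$$
This set is open and convex, and it contains $0$ exactly when $L<2\pi$. Zhuo and Liu \cite[Lemma 3.1]{ZL} proved that every solution of \eqref{sys} satisfies
\be\label{ZL}
\frac{d}{dt}\mu_1(y(t))=\frac{4\mu_1(y(t))-1}{6}\int_0^Ly\,(\psi_1^2)_x\,dx,
\ee
where $\psi_1$ is the normalized first eigenfunction. Thus no solution enters or leaves $\cO$. In particular, for $L<2\pi$, a null controllable datum belongs to $\cO$.

Here is our main result.

\begin{theorem}\label{thm1}
Let $0<L<2\pi$ and let $\varphi\in\cO$ be such that $L\in\supp\varphi$. Then
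$$
\lim_{T\to0}T\,\cC(T,\varphi,0)=3L^{3/2}.
$$
The limit is the same if $\varphi$ is replaced by $\eps(T)\varphi$, where
\be\label{eps}
0<\eps(T)\le1\quad\mbox{and}\quad\lim_{T\to0}T^{1/2}\ln\eps(T)=0.
\ee
\end{theorem}

To leading order, the cost therefore depends neither on the shape nor on the size of such a datum, unless the size is exponentially small. Some restriction on $\eps(T)$ is necessary, by the upper bound in \cite{Nguyen}. Theorem \ref{thm1} follows at once from the next result.

\begin{theorem}\label{thm2}
\begin{itemize}
\item[a)] Let $L>0$ and let $K\subset L^2(0,L)$ be bounded, with $\inf_K\mu_1>1/4$. Then
$$
\limsup_{T\to0}\ T\sup_{y_0,y_1\in K}\cC(T,y_0,y_1)\le3L^{3/2}.
$$
\item[b)] Let $0<L<2\pi$, $\varphi\in L^2(0,L)\setminus\{0\}$, and $\ell=\max\supp\varphi$. If \eqref{eps} holds, then
$$
\liminf_{T\to0}T\,\cC(T,\eps(T)\varphi,0)\ge3\ell^{3/2}.
$$
\end{itemize}
\end{theorem}

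For $L<2\pi$, it also follows that the supremum of $\cC(T,\cdot,0)$ over any fixed small ball centered at $0$ is equivalent to $3L^{3/2}/T$. We do not determine the limit when $\ell<L$, nor the cost of null controls when $L\ge2\pi$.

Sharp constants have recently been found for several linear control problems; see \cite{KL}, \cite{Loyola}, and the account in \cite[Section 1.1]{Loyola} of the results of Dard\'e--Ervedoza and Lissy on the heat equation. We know of no earlier exact asymptotics for the cost of \eqref{sys}.

We now describe the proofs. A large constant control drives the solution to a steady state which is close to a constant $-6\kappa^2$ away from the boundary. This state invades the interval from the right with speed $2\kappa^2$. Heuristically, it advances behind the dispersive shock of Gurevich and Pitaevskii \cite{GP}. In the spirit of Coron's return method \cite{Coron}, one could reach the steady state and then leave it by time reversal, but this does not give the best constant. We let the two phases overlap. The forward solution from $y_0$ and the backward solution from $y_1$ are both close to the steady state in a thin strip which crosses the interval once, with speed about $L/T$, and we glue them there. The main estimate is a weighted identity for the Miura variable \cite{Miura}, which requires no smallness. It is related to the use of the mKdV kink by Merle and Vega \cite{MV} and by Buckmaster and Koch \cite{BK}.

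For the lower bound, we follow the time part of the Lax pair \cite{Lax} along $x=L$, as in the method of Fokas \cite{Fokas}. At the spectral parameter $\xi/\sqrt T$, its solutions grow roughly like $e^{h(\xi)/\sqrt T}$, with $h\ge0$. A one-sided analogue of the trace formula of Zakharov and Faddeev \cite{ZF} bounds $\int\xi^2h$ in terms of the control. We then show that erasing the datum forces $(-\partial_\xi^2)^{1/2}h\le12\xi^2-\ell$, a constraint of the kind met in the theory of Lax and Levermore \cite{LL}. Minimizing $\int\xi^2h$ under this constraint gives the constant.

Section \ref{sec-pre} contains the tools. Assertions a) and b) of Theorem \ref{thm2} are proved in Sections \ref{sec-up} and \ref{sec-low}. Two explicit computations are placed in the appendix.

\section{Preliminaries}\label{sec-pre}

We work with $q=-y/6$, which solves $\cK q=0$, where
$$
\cK q=q_t+q_x+q_{xxx}-6qq_x.
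$$
We assume that $T\le1$ and write $\|\cdot\|$ for the norm of $L^2(0,L)$. Set
$$
Y_T=L^2((0,T);H^{-1}(0,L)),\qquad Z_T=\{z\in X_T;\ z_t+z_{xxx}\in Y_T\},
$$
with their natural norms. The space $X_T$ embeds in $L^6((0,T)\times(0,L))$, uniformly in $T$. By the Aubin--Lions lemma, $Z_T$ embeds compactly in $L^4((0,T)\times(0,L))$.

For $z\in Z_T$, the traces $z_x(\cdot,0)$ and $z_x(\cdot,L)$ are in $L^2(0,T)$, and for smooth $\phi$,
\be\label{energy}
\frac d{dt}\int_0^L\phi z^2+3\int_0^L\phi_xz_x^2=\big[\phi z_x^2\big]_0^L+\int_0^L(\phi_t+\phi_{xxx})z^2+2\langle z_t+z_{xxx},\phi z\rangle.
\ee
Indeed, the mollifications of $z$ in time take values in $H^2\cap H^1_0$ and satisfy \eqref{energy}. The choices $\phi=x$ and $\phi=L-x$ show that their traces converge.

We call $z$ \emph{regular} if $z,z_t\in X_T$ and $z\in C([0,T];H^3(0,L))$.

\begin{lemma}\label{lem-wp}
Let $q_0\in L^2(0,L)$, $p\in L^2(0,T)$, and $\|f\|_{Y_T}\le1$. There is a unique $q\in Z_T$ such that
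$$
\cK q=f,\qquad q_x(\cdot,L)=p,\qquad q(0)=q_0.
$$
It depends continuously on the data. With $M=1+\|q_0\|+\|p\|_{L^2}$ and $C=C(L)$,
$$
\sup_t\|q(t)\|\le CM,\qquad\|q\|_{X_T}\le CM^2.
$$
If the data are smooth, $q_0(0)=q_0(L)=0$, and $q_0'(L)=p(0)$, then $q$ is regular.
\end{lemma}

\begin{proof}
This is standard, see \cite{Rosier,BSZ}; we indicate how to include $f\in Y_T$. The linear problem $z_t+z_{xxx}=g$ is well-posed for $g\in L^1((0,T);L^2(0,L))$. By \eqref{energy} with $\phi=1+x$ and density, it is well-posed in $Z_T$ for $g\in Y_T$. Since
$$
\|(z_1z_2)_x\|_{Y_T}\le CT^{1/4}\|z_1\|_{X_T}\|z_2\|_{X_T},
$$
a contraction argument gives local existence, uniqueness, and continuity. Set $a=\sup_t\|q(t)\|$ and $b=\|q_x\|_{L^2_{t,x}}$. The choices $\phi=1$ and $\phi=x$ give
$$
a^2\le M^2+Cb,\qquad b^2\le C\big(M^2+a^2+a^{5/2}b^{1/2}+b\big).
$$
Hence $b\le C(M+a^{5/3})$ and $a\le CM$, and the solution is global. Regularity follows from the linear equation satisfied by $q_t$.
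\end{proof}

Given $q$ and $k\in\mC$, define $\psi=\psi(t,x,k)$, $m$, and $A$ by
$$
\psi_{xx}=(q-k^2)\psi,\quad\psi|_{x=0}=0,\quad\psi_x|_{x=0}=1,\qquad m=\frac{\psi_x}\psi,\qquad A=4k^2-1.
$$
Thus $m_x+m^2=q-k^2$.

\begin{lemma}
If $q$ is regular and $f=\cK q$, then, wherever $\psi\ne0$,
\be\label{ric}
m_t=\big((2q+A)m-q_x\big)_x+\frac1{\psi^2}\Big(A+\int_0^x\psi^2f\Big).
\ee
\end{lemma}

\begin{proof}
The product of $\psi^2$ and $m_t-((2q+A)m-q_x)_x$ is
$$
\psi\psi_{xt}-\psi_t\psi_x-2q_x\psi\psi_x-(2q+A)\big((q-k^2)\psi^2-\psi_x^2\big)+q_{xx}\psi^2.
$$
This equals $A$ at $x=0$, and its derivative in $x$ is $\psi^2\cK q$.
\end{proof}

The next two results are used for the lower bound and are proved in the appendix.

\begin{lemma}\label{lem-flux}
Let $q\in H^3(0,L)$ be such that the Dirichlet operator $-\partial_x^2+q$ is positive definite. Let $s\ge1$, $v=m(\cdot,is)-s$, and
\be\label{j}
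j=3v_x^2+8sv^3+3v^4-v^2-(v^2)_{xx}.
\ee
For real $\vartheta\in C_c^\infty(0,L)$, we have $\int_0^L\vartheta^4j\ge-Cs^3$, where $C$ depends only on $\vartheta$ and $L$.
\end{lemma}

\begin{proposition}\label{pro-ext}
Let $\Lambda=(-\partial_\xi^2)^{1/2}$ and $x>0$. If $h\in L^1(\mR)$ is nonnegative and $\Lambda h\le12\xi^2-x$ in the sense of distributions, then
$$
\int_\mR\xi^2h(\xi)\,d\xi\ge\frac{\pi x^3}{32}.
$$
\end{proposition}

\section{The upper bound for the cost - Proof of Assertion a) of Theorem \ref{thm2}}\label{sec-up}

Fix $\delta>0$ and define the large parameter $\kappa$ by
$$
2\kappa^2T=L+4\delta.
$$
In this section, $c$ and $C$ are positive constants depending only on $L$, $\delta$, and $K$. We write $a\preceq b$ if $a\le\kappa^Cb$ for large $\kappa$.

\subsection{Some useful lemmas}

\begin{lemma}\label{lem-Q}
For large $\kappa$, there is a smooth function $Q=Q(x)$ such that $\cK Q=0$, $Q(0)=0$, $Q(L-x)=Q(x)$, $0\le Q\le\kappa^2$, $|Q'|\le C\kappa^3$, and
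\be\label{Q1}
\sigma:=Q'(0)=2\kappa^3+O(\kappa),\qquad\int_0^L(\kappa^2-Q)=O(\kappa).
\ee
Let $\Psi$ and $V$ be the functions $\psi$ and $m$ associated with $Q$ and $k=1/2$. Then, in $(0,L]$,
\be\label{Q2}
2QV-Q'=\sigma,\quad V'<0,\quad1\le V\le\kappa+\frac1x,\quad\frac c\kappa xe^{\kappa x}\le\Psi\le xe^{\kappa x}.
\ee
\end{lemma}

\begin{proof}
For $0<\tau\le1$, write
$$
P(z)=2\big(z+2\kappa^2+\tau-\tfrac12\big)(\kappa^2-z)(\kappa^2+\tau-z)=2z^3-z^2-\alpha z+\sigma^2,
$$
where $\alpha=6\kappa^4+O(\kappa^2)$ and $\sigma=2\kappa^3+O(\kappa)$. The integral $2\int_0^{\kappa^2}P^{-1/2}$ is $O(\kappa^{-1}\ln\kappa)$ for $\tau=1$ and tends to $+\infty$ as $\tau\to0$. Choose $\tau$ for which it equals $L$. Let $Q''=P'(Q)/2$, $Q(0)=0$, and $Q'(0)=\sigma$. Then $\cK Q=0$ and $Q'^2=P(Q)$. The function $Q$ increases to $\kappa^2$ on $[0,L/2]$ and is symmetric. Since $P(z)\ge\kappa^2(\kappa^2-z)^2$ on $[0,\kappa^2]$, we get \eqref{Q1}.

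The function $(Q'+\sigma)/(2Q)$ solves $V'+V^2=Q-1/4$ and is $1/x+O(1)$ near $0$, so it equals $V$. In particular, $V(L)=\alpha/(4\sigma)\ge1$. Since $(\Psi^2V')'=\Psi^2Q'$, the function $\Psi^2V'$ is largest at $L/2$, where $V'=Q''/(2Q)<0$. Hence $V'<0$.

Comparison with $\kappa^{-1}\sinh(\kappa x)$ gives the upper bounds for $V$ and $\Psi$. From $V^2>Q-1/4$ we get $V\ge(Q-1/4)/\kappa$, so that $\int_a^bV\ge\kappa(b-a)-C$ by \eqref{Q1}. As $\Psi\ge x/2$ on $(0,1/\kappa]$, the lower bound for $\Psi$ follows.
\end{proof}

Set $\cL z=z_t+z_x+z_{xxx}-6(Qz)_x$. The linear problem below is well-posed, by the proof of Lemma \ref{lem-wp}. The point is that its solutions lose only a power of $\kappa$.

\begin{lemma}\label{lem-lin}
If $z\in Z_T$, $\cL z=f$, $z(0)=0$, and $z_x(\cdot,L)=0$, then $\|z\|_{Z_T}\preceq\|f\|_{Y_T}$.
\end{lemma}

\begin{proof}
By density, assume that $z$ is regular and $f=F_x$ with $F$ smooth. Set
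$$
w=\Psi^{-2}\int_0^x\Psi^2z,\qquad B=\Psi^{-2}\int_0^x\Psi^2f=F-\Psi^{-2}\int_0^x2V\Psi^2F.
$$
Then $z=w_x+2Vw$. By \eqref{Q2} and Hardy's inequality, $\|B\|\preceq\|F\|$ and $\|z\|_{H^{-1}}\preceq\|w\|$. Linearizing \eqref{ric} at $Q$, with $k=1/2$, gives $w_t=a_x+B$, where
$$
a=2Vz+2Qw-z_x=\big(6V^2+\tfrac12\big)w-w_{xx}.
$$
At $x=L$ we have $a=0$ and $w_x=-2Vw$. Near $x=0$ we have $w=O(x^2)$ and $w_x=O(x)$. Therefore
$$
\frac d{dt}\|w\|^2=12\int_0^LVV'w^2-\big(2V(L)^2+\tfrac12\big)w(t,L)^2+2\int_0^LwB\le2\|w\|\|B\|.
$$
Hence $\|z\|_{Y_T}\preceq\|f\|_{Y_T}$. Finally, \eqref{energy} with $\phi=1+x$ gives $\|z\|_{Z_T}\preceq\|f\|_{Y_T}+\|z\|_{L^2_{t,x}}$, and $\|z\|_{L^2_{t,x}}^2\le C\|z\|_{Y_T}\|z\|_{X_T}$.
\end{proof}

Fix a smooth nondecreasing function $\theta$ which equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. In $[0,T]\times[0,L]$, set
$$
\xi=x-L+2\kappa^2t,\qquad\theta_b=\theta(\kappa(\xi-b)),\qquad\Sigma_b=\{|\xi-b|\le1/\kappa\}.
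$$
Note that $\xi\le0$ at $t=0$ and $\xi\ge4\delta$ at $t=T$. Set also $\rho=e^{-\sqrt\kappa}$.

\begin{lemma}\label{lem-front}
Let $y_0\in K$, and let $f$ be supported in $\Sigma_\delta$ with $\|f\|_{Y_T}\le\rho$. Let $q=Q+r$ solve
$$
\cK q=f,\qquad q_x(\cdot,L)=-\sigma,\qquad q(0)=-y_0/6.
$$
Then, for large $\kappa$,
\be\label{front}
\|r\|_{L^4(\{\xi\ge\delta-1/\kappa\})}\le\rho^c,\qquad\|\theta_{3\delta/2}\,r\|_{X_T}\le e^{-c\kappa}.
\ee
As $f$ varies, $\theta_{3\delta/2}\,r$ stays in a compact subset of $X_T$.
\end{lemma}

\begin{proof}
Lemma \ref{lem-wp} gives $\|q(t)\|\le C\kappa^2$ and $\|r\|_{Z_T}\preceq1$. Set $\phi=e^{2\sigma t-2\kappa(L+\delta)}\Psi^2$, so that
\be\label{phi}
x^2e^{2\kappa(\xi-\delta)}\preceq\phi\le Cx^2e^{2\kappa(\xi-\delta)}.
\ee

\step1 We prove that
\be\label{weighted}
\int_0^T\!\!\int_0^L\phi r^2\preceq\rho.
\ee
By approximation, assume that $q$ is regular, that $f$ is smooth and supported in $\{|\xi-\delta|\le2/\kappa\}$, and that $\|f\|_{Y_T}\le2\rho$. Take $k=1/2$, so that $A=0$. At $t=0$, we have $\psi>0$ on $(0,L]$ and $|m|\le C/x$. The constant is uniform near $K$, since $\mu_1$ and $\psi\in C^1([0,L])$ depend continuously on the potential for the weak topology of bounded sets of $L^2$.

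As long as $\psi>0$ on $(0,L]$, set $w=m-V$. Then $r=w_x+2Vw+w^2$, and by \eqref{ric},
$$
w_t=a_x+B,\qquad a=2rm+2Qw-r_x,\qquad B=\psi^{-2}\int_0^x\psi^2f.
$$
Using $\phi_x=2V\phi$, $(\phi w)_x=\phi(r-w^2)$, and $(\phi w^2)_x=2\phi w(r-mw)$, we find
$$
-2(\phi w)_xa=\big(\phi(r^2-2w^2r)\big)_x-6V\phi r^2-4\phi Qw(w_x+2Vw).
$$
Since $2QV-Q'=\sigma$, the last term equals $-(2\phi Qw^2)_x-2\sigma\phi w^2$. As $\phi_t=2\sigma\phi$, we obtain the identity
$$
(\phi w^2)_t+6V\phi r^2=\big(\phi(2wa+r^2-2w^2r-2Qw^2)\big)_x+2\phi wB.
$$
The flux vanishes at $x=0$, where $\phi=0$, and at $x=L$, where $r=r_x=Q=0$. Set $I=\int_0^L\phi w^2$. By Fubini's theorem and $(\phi/\psi^2)_x=-2w\phi/\psi^2$,
\be\label{I}
I'+6\int_0^LV\phi r^2=\int_0^Lf\Theta,\qquad\Theta=\phi\Big(1-e^{-2\int_x^Lw}\Big).
\ee

We have $I(0)\preceq e^{-2\kappa\delta}$. Let $[0,t_*)\subset[0,T)$ be the largest interval on which $\psi>0$ in $(0,L]$ and $I\le\rho^{1/2}$. For $t<t_*$, we claim that $|\int_x^Lw|\le C$ whenever $\xi(t,x)\ge\delta-3/\kappa$. On $(0,\kappa^{-2})$, the bound $\|q(t)\|\le C\kappa^2$ shows that $\psi/x$ and $\Psi/x$ lie in $[1/2,2]$, and $w=(\ln(\psi/\Psi))_x$. On the rest of $(x,L)$, we have $1\preceq\phi$, so that $\int|w|\preceq\rho^{1/4}$ there. The claim follows.

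Hence $\Theta(t,\cdot)$, which vanishes at $0$ and $L$, has $H^1$-norm $\preceq1$ on $\{|\xi-\delta|\le3/\kappa\}$. By \eqref{I},
$$
I(t)+\int_0^t\!\!\int_0^L\phi r^2\preceq\rho\quad\mbox{for }t<t_*.
$$
A zero of $\psi(t_*,\cdot)$ in $(0,L]$ would make $I(t_*)$ infinite, which contradicts Fatou's lemma. By continuity, $t_*=T$, and \eqref{weighted} is proved.

\step2 Conclusion. On $\{\xi\ge b\}$, we have $\|xr\|_{L^2}\preceq\rho^{1/2}e^{-\kappa(b-\delta)}$ by \eqref{phi} and \eqref{weighted}. We use $\|r\|_{L^2}^2\le\|xr\|_{L^2}\|r/x\|_{L^2}$, Hardy's inequality, and interpolation with $L^6$, and get
\be\label{L4}
\|r\|_{L^4(\{\xi\ge b\})}\preceq\rho^{1/16}e^{-\kappa(b-\delta)/8}.
\ee
This gives the first estimate in \eqref{front}.

Let $\tilde r$ be either $0$ or the function associated with another source, and set $d=r-\tilde r$. In $E=\{\xi\ge5\delta/4\}$,
$$
d_t+d_{xxx}=G_x,\qquad G=(6Q-1+3r+3\tilde r)d,\qquad\|G\|_{L^2(E)}\preceq\|d\|_{L^4(E)}.
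$$
Apply \eqref{energy} with the weight $(1+x)\theta_{3\delta/2}^2$. This weight vanishes at $t=0$, and its derivative in $x$ is at least $\theta_{3\delta/2}^2$. Since $d_x(\cdot,L)=0$, we obtain
$$
\|\theta_{3\delta/2}\,d\|_{X_T}\preceq\|d\|_{L^4(E)}.
$$
With \eqref{L4}, this gives the second estimate. It also gives the compactness, since $Z_T$ embeds compactly in $L^4$.
\end{proof}

\subsection{Proof of Assertion a)}

Let $y_0,y_1\in K$.

\step1 Construction of the trajectory. Let $\mathcal B$ be the closed convex set of $(f^+,f^-,z)\in Y_T\times Y_T\times Z_T$ such that
$$
\supp f^+\subset\Sigma_\delta,\qquad\supp f^-\subset\Sigma_{3\delta},\qquad\|f^\pm\|_{Y_T}\le\rho,\qquad\|z\|_{Z_T}\le\rho^2.
$$
Let $q^+=Q+r^+$ be given by Lemma \ref{lem-front} with $f=f^+$. The reflection $(t,x)\mapsto(T-t,L-x)$ changes the sign of $\cK$, preserves $Q$, and turns $\xi$ into $4\delta-\xi$. It thus provides $q^-=Q+r^-$ with
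$$
\cK q^-=f^-,\qquad q^-_x(\cdot,0)=\sigma,\qquad q^-(T)=-y_1/6,
$$
for which the reflected conclusions of Lemma \ref{lem-front} hold.

Set $\chi=\theta_{2\delta}$, $\eta=\theta_\delta-\theta_{3\delta}$, and $\bar r=(1-\chi)r^++\chi r^-$. Then
\be\label{glue}
\cK(Q+\bar r+\eta z)=f^++f^-+\cL(\eta z)+R+N,
\ee
where
\begin{align*}
R&=[\cL,\chi](r^--r^+)-6\big(\bar r\bar r_x-(1-\chi)r^+r^+_x-\chi r^-r^-_x\big),\\
N&=-3\big(2\eta z\bar r+\eta^2z^2\big)_x.
\end{align*}
The commutator
$$
[\cL,\chi]z=3(\chi_xz_x)_x+(\chi_t+\chi_x+\chi_{xxx}-6Q\chi_x)z
$$
maps $X_T$ to $Y_T$ with norm $\preceq1$, and so does $[\cL,\eta]$. The term $R$ is supported in $\Sigma_{2\delta}$, and $N$ is supported in $\supp\eta$. By \eqref{front} and its reflection,
$$
\|R\|_{Y_T}\preceq e^{-c\kappa},\qquad\|N\|_{Y_T}\preceq\rho^{2+c}.
$$
Moreover, $R$ and $N$ range over relatively compact subsets of $Y_T$, by Lemma \ref{lem-front} and the compact embedding of $Z_T$ in $L^4$.

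Define $\tilde z$ and $\tilde f^\pm$ by
$$
\cL\tilde z=-R-N,\quad\tilde z(0)=0,\quad\tilde z_x(\cdot,L)=0,\qquad\tilde f^++\tilde f^-=-[\cL,\eta]\tilde z-(1-\eta)N.
$$
The last expression is supported in $\Sigma_\delta\cup\Sigma_{3\delta}$, and $\tilde f^+$, $\tilde f^-$ are its two parts. By Lemma \ref{lem-lin}, for large $\kappa$, the map $(f^+,f^-,z)\mapsto(\tilde f^+,\tilde f^-,\tilde z)$ sends $\mathcal B$ continuously into a compact subset of $\mathcal B$. Schauder's theorem gives a fixed point.

At this point the right-hand side of \eqref{glue} vanishes, since $\eta R=R$. Thus $q=Q+\bar r+\eta z\in Z_T$ solves $\cK q=0$. We have $\chi=\eta=0$ at $t=0$, and $\chi=1$, $\eta=0$ at $t=T$. Hence $y=-6q$ solves \eqref{sys} with $u=-6q_x(\cdot,L)$, and $y(T)=y_1$.

\step2 The cost. At $x=L$, we have $q_x=-(1-\chi)\sigma+\chi q_x^-$, and $\chi=1$ for $t\ge\delta\kappa^{-2}+\kappa^{-3}$. By convexity,
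$$
\int_0^Tq_x(t,L)^2dt\le4\delta\kappa^4+\int_0^Tq^-_x(t,L)^2dt+O(\kappa^3).
$$
The reflection of \eqref{front} gives $\|q^-(0)-Q\|\le e^{-c\kappa}$. By \eqref{energy} with $\phi=1$, and by \eqref{Q1},
$$
\int_0^Tq^-_x(t,L)^2dt=\sigma^2T-\|Q\|^2+O(1)=2\kappa^4(L+4\delta)-\kappa^4L+O(\kappa^3).
$$
Therefore
$$
T^2\|u\|_{L^2}^2\le36T^2\kappa^4(L+12\delta)+o(1)=9(L+4\delta)^2(L+12\delta)+o(1).
$$
Since $\delta>0$ is arbitrary, Assertion a) follows.\qed

\section{The lower bound for the cost - Proof of Assertion b) of Theorem \ref{thm2}}\label{sec-low}

Consider a sequence $T\to0$ and null controls $u$ for $\eps(T)\varphi$ such that $T\|u\|_{L^2}\to6\sqrt\cE<\infty$. We have to prove that
\be\label{goal}
\cE\ge\ell^3/4.
\ee
Set $\lambda=T^{-1/2}$. By Lemma \ref{lem-wp}, there are regular solutions of $\cK q=0$ such that, with $p=q_x(\cdot,L)$,
\be\label{setup}
\|q(0)+\eps\varphi/6\|+\|q(T)\|\le e^{-\lambda^2},\qquad\int_0^Tp^2=(\cE+o(1))\lambda^4,\qquad\|q(t)\|\le C\lambda^2.
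\ee
Since $L<2\pi$, the Dirichlet operator $-\partial_x^2+q(t)$ is larger than $1/4$ at $t=T$ for large $\lambda$. By \eqref{ZL}, this holds for all $t$.

We write $k=\lambda\zeta$ and $\zeta=\xi+i\tau$, and set
$$
\mC_+=\{\tau>0\},\qquad S=\{0<\arg\zeta<\pi/4\},\qquad D=\psi(t,L,k).
$$
Now $a\preceq b$ means that $a\le\lambda^Cb$ for large $\lambda$, uniformly in $t$ and locally uniformly in $\zeta$. We write $a\approx b$ if $a\preceq b\preceq a$. We pass to subsequences freely. At $t=0$ and $t=T$ the potential is bounded in $L^2$, so the classical asymptotics hold for $\zeta\in\mC_+$:
\be\label{class}
\psi=\frac{e^{-ikx}}{-2ik}(1+o(1)),\qquad m=-ik+o(1),\qquad\mbox{locally uniformly in }x\in(0,L].
\ee

\step1 We prove that, for all $t$ and for $L/4\le x\le L$,
\be\label{psi}
|m|\preceq1\ \mbox{ and }\ |\psi|^{-1}\preceq e^{-x\Im k}\ \mbox{ for }\zeta\in\mC_+,\qquad1\preceq-\Im m\ \mbox{ for }\zeta\in S.
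\ee
If $\Im k\ge1$, then $k^2$ is at distance at least $1$ from $[0,\infty)$. Hence the Dirichlet resolvent on $(0,x)$ has norm at most $1$. Subtracting an affine function from $\psi/\psi(x)$, we deduce from \eqref{setup} that
$$
\|\psi/\psi(x)\|_{H^2(0,x)}\le(\lambda+|k|)^n
$$
for some fixed integer $n$. The derivatives of this function at $x$ and at $0$ are $m$ and $1/\psi(x)$. This bounds $m$, and shows that $(k+i\lambda)^{-n}/\psi(x)$ is uniformly bounded in $\{\Im k\ge1\}$. For fixed $t$ and $\lambda$, the latter function is $O(e^{-x\Im k})$ on the imaginary axis. The Phragm\'en--Lindel\"of principle then bounds it by $Ce^{-x\Im k}$, with a uniform $C$. Finally, $-\Im m=\Im(k^2)\int_0^x|\psi/\psi(x)|^2$, and the $H^2$-estimate bounds this integral from below.

\step2 The limit function $\Omega$. At $x=L$, equation \eqref{ric} reads
\be\label{ricL}
m_t=2pm-A(k^2+m^2)-q_{xx}+AD^{-2}.
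\ee
For $\zeta\in\mC_+$, set
$$
\gamma(t,k)=\int_0^t\big(Am(t',L,k)-p(t')\big)dt',\qquad\Omega_\lambda(\zeta)=\frac i\lambda\gamma(T,\lambda\zeta).
$$
We prove that $\Omega_\lambda\to\Omega=4\zeta^3+\omega$ locally uniformly in $\mC_+$, where $\omega(-\bar\zeta)=-\overline{\omega(\zeta)}$. Moreover, for some $b_0\in\mR$ and every $\epsilon>0$,
\be\label{axis}
0\le b_0-\tau\Im\omega(i\tau)\le\frac\cE{8\tau^2}\quad\mbox{for }\tau>0,
\ee
\be\label{growth}
|\omega(\zeta)|\le C_\epsilon(1+|\zeta|)^3\quad\mbox{for }\epsilon\le\arg\zeta\le\pi-\epsilon.
\ee

First take $k=is$ with $s=\lambda\tau$. Set $v=m-s$, $\alpha=-A=4s^2+1$, and
$$
J=-\int_0^T(2pv+\alpha v^2)\big|_{x=L}\,dt,\qquad\beta=\int_0^Tq_{xx}(t,L)\,dt.
$$
Integrating \eqref{ricL} in time and using \eqref{class} and \eqref{psi}, we get
\be\label{gam}
\gamma(T,is)=-\alpha sT-\frac{\beta+J+O(1)}{2s}.
\ee
Fix $\vartheta\in C_c^\infty(L/4,L)$ with $\int\vartheta^4=1$, and set $\chi(x)=\int_0^x\vartheta^4$. Testing $\cK q=0$ against $\chi$ gives $\beta=O(\lambda^2)$. Since $q=v_x+2sv+v^2$, equation \eqref{ric} gives
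$$
v_t=(6sv^2+2v^3-v-v_{xx})_x-\alpha\psi^{-2},\qquad(v^2)_t=j_x-2\alpha v\psi^{-2},
$$
with $j$ as in \eqref{j}. At $x=L$, the relations $q=0$ and $q_x=p$ yield $j=-2pv-\alpha v^2$. Testing the second equation against $\chi$, we get $J=\iint\vartheta^4j+O(1)$. Lemma \ref{lem-flux} bounds this from below, and completing the square bounds $J$ from above:
\be\label{J}
-C\lambda\le J\le\frac1\alpha\int_0^Tp^2=\Big(\frac\cE{4\tau^2}+o(1)\Big)\lambda^2.
\ee
The first inequality implies that $\alpha\int v^2\le2\int|pv|+C\lambda$ at $x=L$. Hence
\be\label{mL2}
\int_0^Tm(t,L,i\lambda\tau)^2dt\le C_\tau.
\ee

Define $M_\lambda$ in $\mC\setminus[0,\infty)$ by $M_\lambda(\zeta^2)=\lambda\int_0^Tm(t,L,\lambda\zeta)\,dt$. Then $-M_\lambda$ is a Herglotz function, holomorphic and real on $(-\infty,0)$. Thus, for a finite measure $\varrho_\lambda\ge0$,
$$
M_\lambda(E)=M_\lambda(-1)-(E+1)\int_{[0,\infty]}\frac{1+\mu}{\mu-E}\,d\varrho_\lambda(\mu).
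$$
By \eqref{mL2}, $M_\lambda(-1)$ and $M_\lambda(-2)$ are bounded, and hence so is the mass of $\varrho_\lambda$. Along a subsequence, $M_\lambda$ converges to a function $M$ of the same form. Since $\int p=O(\lambda)$, we obtain $\Omega_\lambda\to\Omega=4i\zeta^2M(\zeta^2)+ic_0$ with $c_0\in\mR$.

Assertion \eqref{axis} follows from \eqref{gam} and \eqref{J}, with $b_0=-\lim\beta/(2\lambda^2)$. In particular, $M(-\tau^2)=O(\tau)$ as $\tau\to\infty$. In the sector of \eqref{growth}, we have $|\mu-E|\ge c_\epsilon(\mu+|E|)$ for $E=\zeta^2$. Hence $EM(E)$ is bounded for $|E|\le2$, and $|M(E)|\le C_\epsilon(1+|M(-|E|)|)$ for $|E|\ge2$. This proves \eqref{growth}.

\step3 Two entire solutions. For $k\in\mC$, consider the solutions $\Phi(t,\cdot)$ of $\Phi_{xx}=(q-k^2)\Phi$ whose Cauchy data at $x=L$ satisfy
\be\label{lax}
\frac d{dt}\begin{pmatrix}\Phi\\\Phi_x\end{pmatrix}=\begin{pmatrix}-p&A\\-Ak^2-q_{xx}&p\end{pmatrix}\begin{pmatrix}\Phi\\\Phi_x\end{pmatrix}.
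\ee
Let $\Phi^\pm$ be those with $(\Phi,\Phi_x)(T,0)=(1,\pm ik)$. They are entire in $k$, with $\Phi^-(k)=\Phi^+(-k)$ and $\Phi^\pm(-\bar k)=\overline{\Phi^\pm(k)}$. Their Wronskian is $-2ik$ for all $t$.

Let $\cG(x,k)$ be the diagonal of the Dirichlet Green function of $-\partial_x^2+q(0)-k^2$. Set
$$
g=|e^{\gamma(T,k)}|,\qquad g_x=ge^{-x\Im k}.
$$
We prove the following estimates at $t=0$, locally uniformly in $x\in(0,L)$. For $\zeta$ in a bounded subset of $\mC$,
\be\label{rough}
|\Phi^\pm|\le e^{C\lambda}.
\ee
For $\zeta\in S$,
\be\label{fine}
1\preceq g,\qquad|\Phi^+|\approx g_x,\qquad|\Phi^-|\preceq g_x+g_x^{-1},
\ee
\be\label{prod}
|\Phi^+\Phi^-+2ik\cG|\preceq g_x^2+e^{-2(L-x)\Im k}.
\ee

For a function $n(t)$, set $Z=n\Phi-\Phi_x$ at $x=L$. Then \eqref{lax} becomes
\be\label{gauge}
\Phi_t=(An-p)\Phi-AZ,\qquad Z_t=-(An-p)Z+\mathcal R\,\Phi,
\ee
where $\mathcal R=n'+A(k^2+n^2)-2pn+q_{xx}$.

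First choose $n=m(t,L,i\lambda)$. By \eqref{ricL}, $|\mathcal R|\le C\lambda^2(\lambda^2+n^2)$. By \eqref{mL2}, the $L^1(0,T)$-norms of $A$, $An-p$, and $\mathcal R$ are $O(1)$, $O(\lambda)$, and $O(\lambda^2)$. Gronwall's lemma for $\lambda|\Phi|+|Z|$ gives \eqref{rough}.

Now let $\zeta\in S$ and choose $n=m(t,L,k)$. Then $\mathcal R=AD^{-2}$ and $DZ=\Phi(t,0)$. With $b=-\Im n$, the imaginary part of \eqref{ricL} gives
$$
2\Re\gamma_t+\frac{b'}b=\frac{|n|^2\Im A+\Im(Ak^2)-\Im(AD^{-2})}b.
$$
The right-hand side is positive, since $\Im A>0$ and $\Im(Ak^2)\ge c\lambda^4$, while $D^{-2}$ is exponentially small. As $b\approx1$ by \eqref{psi},
\be\label{mono}
|e^{\gamma(t_1)}|\preceq|e^{\gamma(t_2)}|\quad\mbox{for }t_1\le t_2.
\ee
In particular, $1\preceq g$.

Write $\Phi=e^\gamma X$ and $Z=e^{-\gamma}Y$ in \eqref{gauge}, and set $d=e^{-L\Im k}$. Then $X'=-Ae^{-2\gamma}Y$ and $Y'=AD^{-2}e^{2\gamma}X$. By \eqref{psi} and \eqref{mono},
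$$
|Y(t)-Y(0)|\preceq d^2|e^{2\gamma(t)}|\sup|X|,\qquad\sup|X-X(0)|\preceq|Y(0)|+d^2\sup|X|.
$$
Since $d$ is exponentially small, the propagator $(N_{ij})$ of \eqref{gauge} from $0$ to $T$ satisfies
$$
|N_{11}|\approx g,\qquad|N_{12}|\preceq g,\qquad|N_{21}|\preceq d^2g,\qquad|N_{22}|\preceq g^{-1}+d^2g.
$$
Its determinant is $1$. At $t=T$, \eqref{setup} gives $|\Phi^\pm(T,L)|\approx d^{\pm1}$ and $|Z|=|D|^{-1}\approx d$. Set $a^\pm=\Phi^\pm(0,0)$ and $b^\pm=\Phi^\pm(0,L)$. Inverting the propagator and using \eqref{class}, we obtain
$$
|a^+|\approx g,\qquad|b^+|\preceq dg,\qquad|a^-|\preceq g,\qquad|b^-|\preceq dg+(dg)^{-1}.
$$

At $t=0$, write $\Phi^\pm=a^\pm e_0+b^\pm e_L$, where $e_0$ and $e_L$ are the solutions with boundary values $(1,0)$ and $(0,1)$. By \eqref{class} and its analogue from the right end, $|e_0|\approx e^{-x\Im k}$ and $|e_L|\approx e^{-(L-x)\Im k}$. This gives \eqref{fine}. Finally, $\cG=De_0e_L$, and the Wronskian gives $a^+b^--a^-b^+=-2ikD$. Hence
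$$
\Phi^+\Phi^-+2ik\cG=a^+a^-e_0^2+2a^-b^+e_0e_L+b^+b^-e_L^2,
$$
and \eqref{prod} follows.

\step4 The function $h$. Fix $x\in(0,\ell)$. For $\tau\ne0$, set
$$
f(\xi+i\tau)=\Im\Omega(\xi+i|\tau|)-x|\tau|.
$$
In $\mC_+$, this is the limit of $\lambda^{-1}\ln g_x$. We first prove that
\be\label{sub}
f\in L^\infty_{loc}(\mC)\quad\mbox{and}\quad\Delta f_+\ge0\mbox{ in }\mathcal D'(\mC),\quad\mbox{where }f_+=\max(f,0).
\ee
The functions $\lambda^{-1}\ln\max(1,|\Phi^+|,|\Phi^-|)(0,x,\lambda\zeta)$ are subharmonic in $\mC$. They are locally uniformly bounded by \eqref{rough}. Let $U$ be a weak-$*$ limit; it is subharmonic. By \eqref{fine} and symmetry,
$$
f\ge-x|\tau|\quad\mbox{and}\quad f_+\le U\le|f|\quad\mbox{a.e. in }\{|\tau|<|\xi|\}.
$$
With \eqref{growth}, this shows that $f$ is locally bounded. For $\epsilon>0$, it also shows that $\max(f,\epsilon)=\max(U,\epsilon)$ a.e. near each nonzero real point. Since $f$ is harmonic off the real axis, $\max(f,\epsilon)$ is subharmonic in $\mC\setminus\{0\}$. A point is removable for bounded subharmonic functions. Letting $\epsilon\to0$ gives \eqref{sub}.

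We next prove that $\Im\omega\ge0$, by repeated use of the Phragm\'en--Lindel\"of principle. By \eqref{axis} and \eqref{growth},
$$
\ln|\omega|\le C+\Big(4-\frac{10}\pi\arg\zeta\Big)\ln|\zeta|\quad\mbox{for }|\zeta|\ge1,\ \frac\pi{10}\le\arg\zeta\le\frac\pi2,
$$
because this holds on the boundary and the right-hand side is harmonic. Hence $|\omega|\le C(1+|\zeta|^{3/2})$ for $\pi/4\le\arg\zeta\le\pi/2$. In $S$ we have $\Im\Omega\ge0$, that is, $-\Im\omega\le4\Im\zeta^3$. The opening of $S$ is less than $\pi/3$, so $-\Im\omega\le C\Re(1+\zeta^{3/2})$ in $S$. In the first quadrant, $-\Im\omega$ thus has order less than $2$ and is bounded above on the boundary, so it is bounded above. By symmetry, it is bounded above in $\mC_+$. Its upper limits on $\mR\setminus\{0\}$ are nonpositive, and therefore $\Im\omega\ge0$.

Since $f$ is locally bounded and $\omega(i\tau)\to0$ as $\tau\to\infty$, the function $\Im\omega$ is the Poisson integral of an even, locally bounded function $h\ge0$. Letting $\tau\to\infty$ in \eqref{axis} gives $\int h=\pi b_0$. Then \eqref{axis} reads $\int\xi^2(\xi^2+\tau^2)^{-1}h\le\pi\cE/(8\tau^2)$. By monotone convergence,
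\be\label{trace}
\int_\mR\xi^2h\,d\xi\le\frac{\pi\cE}8.
\ee
Moreover, for $\tau>0$,
\be\label{ftau}
\frac{f(\xi+i\tau)}\tau=12\xi^2-4\tau^2-x+\frac1\pi\int_\mR\frac{h(\xi')\,d\xi'}{(\xi-\xi')^2+\tau^2},
\ee
and this is a decreasing function of $\tau$.

\step5 We prove that for every $\xi_0>0$, there is $\tau>0$ such that $f(\xi_0+i\tau)>0$. This is where the initial datum is used.

Assume the contrary. Then $f_+=0$ on the lines $\xi=\pm\xi_0$, off the real axis. By \eqref{ftau}, $f_+=0$ between these lines for large $|\tau|$. By \eqref{sub} and the maximum principle, $f\le0$ for $|\xi|\le\xi_0$.

Since $x<\ell$, there are $\delta>0$ and $\vartheta\in C_c^\infty(x+\delta,L-\delta)$ with $\int\vartheta\varphi\ne0$. Set
$$
F(k)=\int_0^L\vartheta\,(\Phi^+\Phi^-)(0,\cdot,k),\qquad G(k)=-2ik\int_0^L\vartheta\,\cG(\cdot,k).
$$
The function $F$ is entire and even. The function $G$ is holomorphic in $\mC_+$ and uniformly bounded in each sector $\epsilon\le\arg k\le\pi-\epsilon$. Set $w_\lambda(\zeta)=\lambda^{-1}\ln|F-G|(\lambda\zeta)$. By \eqref{prod},
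$$
\limsup w_\lambda\le-2\delta\tau
$$
locally uniformly in $S\cap\{|\zeta|<\xi_0\}$, and in its mirror image in the imaginary axis. In the sector $\{\pi/6\le\arg\zeta\le5\pi/6,\ |\zeta|\le\xi_0\}$, the functions $w_\lambda$ are subharmonic and uniformly bounded above, by \eqref{rough}. Harmonic majorization and Fatou's lemma give
$$
\limsup w_\lambda\le-2\delta\tau+C\Re\big((-i\zeta)^{4/3}\big)
$$
locally uniformly inside this sector. Hence, for some $r>0$,
\be\label{FG}
|F-G|\le e^{-\delta\Im k+o(\lambda)}\quad\mbox{locally uniformly in }\{|\zeta|<r,\ \tau>0\}.
\ee
Since $F$ is even, $\limsup\lambda^{-1}\ln|F|\le0$ a.e. in $\{|\zeta|<r\}$. By \eqref{rough} and the sub-mean value inequality, $|F|\le e^{o(\lambda)}$ locally uniformly in this disc.

Fix $0<b<\min(\delta,r/3)$. Integrate $F(k)ke^{-k^2/\lambda}$ around the rectangle with vertices $\lambda b(\pm2\pm i)$. The vertical sides contribute $O(e^{-c\lambda})$, and the two horizontal sides contribute equally. Let $\Gamma$ be the upper side, oriented to the right. On $\Gamma$ we have $|e^{-k^2/\lambda}|\le e^{b^2\lambda}$, so \eqref{FG} gives
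$$
\int_\Gamma G(k)ke^{-k^2/\lambda}dk=O(e^{-c\lambda}).
$$
The same estimate holds for the function $G^0$ associated with the zero potential, since $G^0=\int\vartheta+O(e^{-2\delta\Im k})$ on $\Gamma$.

As $|k|\to\infty$ with $\Im k\ge|k|/3$, the resolvent expansion gives
$$
G-G^0=\frac1{2k^2}\Big(\int_0^L\vartheta\,q(0)+o(1)\|q(0)\|\Big).
$$
Indeed, the square of the free Green function, multiplied by $4(-ik)^3$, is an approximation of the identity on $\supp\vartheta$, and the higher order terms are $O(|k|^{-3}\|q(0)\|^2)$.

Deform $\Gamma$ into the broken line with the same ends and with corners $\sqrt\lambda(\mp2+i)$. On this line, $k^{-1}e^{-k^2/\lambda}$ is bounded in $L^1$, and its integral tends to $-i\pi$. Hence
$$
\int_0^L\vartheta\,q(0)=o(1)\|q(0)\|+O(e^{-c\lambda}).
$$
We divide by $\eps(T)=e^{-o(\lambda)}$ and use \eqref{setup}. This gives $\int\vartheta\varphi=0$, a contradiction.

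\step6 Conclusion. By Step 5 and the monotonicity in \eqref{ftau}, $f=f_+$ near each nonzero real point. By \eqref{sub}, $f$ is subharmonic in $\mC\setminus\{0\}$, and hence in $\mC$. Its Laplacian is the jump of $\partial_\tau f$ across the real axis, which is $2(12\xi^2-x-\Lambda h)$. Thus $\Lambda h\le12\xi^2-x$. Proposition \ref{pro-ext} and \eqref{trace} give $\cE\ge x^3/4$. Letting $x\to\ell$, we obtain \eqref{goal}.\qed

\appendix

\section{Proofs of Lemma \ref{lem-flux} and Proposition \ref{pro-ext}}

\subsection{Proof of Lemma \ref{lem-flux}}

Since $q=v_x+2sv+v^2$,
$$
j=2(q^2-4s^2v^2)+\Big[v_x^2+v^4-v^2-(v^2)_{xx}-\big(4sv^2+\tfrac43v^3\big)_x\Big].
$$
After integration by parts, the contribution of the bracket to $\int\vartheta^4j$ is at least
$$
\int_0^L\big(|\vartheta v|^4-Cs|\vartheta v|^2-C|\vartheta v|^3\big)\ge-Cs^2.
$$

The positivity of the operator is used for the first term. It implies that $\psi_0=\psi(\cdot,0)$ and $\psi=\psi(\cdot,is)$ are positive on $(0,L]$. With $m_0=m(\cdot,0)$ and $m=m(\cdot,is)$, we thus have
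$$
m-m_0=\frac{s^2}{\psi\psi_0}\int_0^x\psi\psi_0>0.
$$
Write $m-m_0=se^b$, and set $a=b_x/2$, $W=s\sinh b$, and $U=s\cosh b$. The equation $(m-m_0)_x=s^2-m^2+m_0^2$ gives
$$
m_0=-a-W,\qquad v=-a+U-s.
$$
Using $W_x=2aU$, $U_x=2aW$, and $U^2-W^2=s^2$, we compute
\begin{align*}
q^2&=m_{0,x}^2+m_0^4+\big(\tfrac23m_0^3\big)_x,\\
m_{0,x}^2&=a_x^2+4a^2U^2-4a^3W+(2a^2U)_x,\\
m_0^4&=a^4+4a^3W+6a^2W^2+W^4+\big(\tfrac23U^3-2s^2U\big)_x,\\
v^2&=a^2+(U-s)^2-(W-sb)_x.
\end{align*}
Hence $q^2-4s^2v^2=P+R_x$, where
\begin{align*}
P&=a_x^2+a^4+10a^2W^2+(U-s)^3(U+3s),\\
R&=\tfrac23m_0^3+2a^2U+\tfrac23U^3-2s^2U+4s^2(W-sb).
\end{align*}
We have $P\ge a^4+(U-s)^4$, and each of $s$, $|W|$, $s|b|$ is at most $U$. Thus $|R|\le C(P^{3/4}+s^3)$. By Young's inequality,
$$
\int_0^L\vartheta^4(P+R_x)\ge\int_0^L\big(\vartheta^4P-C|\vartheta|^3(P^{3/4}+s^3)\big)\ge-Cs^3.
$$
The lemma is proved.\qed

\subsection{Proof of Proposition \ref{pro-ext}}

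Set $R=\sqrt{x/2}$. For $\zeta\in\mC_+$, let
$$
W(\zeta)=i\zeta^2+\frac1\zeta\Big(\zeta^2+\frac{R^2}2\Big)\sqrt{R^2-\zeta^2},\qquad N(\zeta)=\int_\zeta^{i\infty}W,
$$
where the square root is positive on the imaginary axis. Then $W=O(|\zeta|^{-2})$ at infinity, and $N$ has a logarithmic singularity at $0$. Hence $\Re N$ is the Poisson integral of its boundary value $\nu$.

For real $|\xi|>R$, $W$ is purely imaginary, so $\nu=0$. For $0<|\xi|<R$,
$$
\nu'(\xi)=-\frac1\xi\Big(\xi^2+\frac{R^2}2\Big)\sqrt{R^2-\xi^2}.
$$
Thus $\nu\ge0$. Moreover, $\partial_\tau\Re N=\Im W$, and therefore
$$
-\Lambda\nu=\xi^2-\mathbf 1_{|\xi|>R}\Big(\xi^2+\frac{R^2}2\Big)\sqrt{1-\frac{R^2}{\xi^2}}-\frac{\pi R^3}2\delta_0\le\xi^2.
$$
Let $\nu_\epsilon$ be the convolution of $\nu$ with an even nonnegative mollifier supported in $[-\epsilon,\epsilon]$. Testing the assumption against $\nu_\epsilon$ gives
$$
\int(x-12\xi^2)\nu_\epsilon\le-\int h\,\Lambda\nu_\epsilon\le\int(\xi^2+\epsilon^2)h.
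$$
We let $\epsilon\to0$ and integrate by parts:
$$
\int\xi^2h\ge\int_{-R}^R(x-4\xi^2)\Big(\xi^2+\frac{R^2}2\Big)\sqrt{R^2-\xi^2}\,d\xi=\frac\pi8\big(3xR^4-4R^6\big)=\frac{\pi x^3}{32}.
$$
The proposition is proved.\qed

\begin{thebibliography}{99}

\bibitem{BSZ} J.~L. Bona, S.-M. Sun, and B.-Y. Zhang, \emph{A nonhomogeneous boundary-value problem for the Korteweg--de Vries equation posed on a finite domain}, Comm. Partial Differential Equations 28 (2003), 1391--1436.

\bibitem{BK} T. Buckmaster and H. Koch, \emph{The Korteweg--de Vries equation at $H^{-1}$ regularity}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 32 (2015), 1071--1098.

\bibitem{Coron} J.-M. Coron, \emph{Control and nonlinearity}, Amer. Math. Soc., 2007.

\bibitem{Fokas} A.~S. Fokas, \emph{A unified approach to boundary value problems}, SIAM, 2008.

\bibitem{GP} A.~V. Gurevich and L.~P. Pitaevskii, \emph{Nonstationary structure of a collisionless shock wave}, Sov. Phys. JETP 38 (1974), 291--297.

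\bibitem{KL} K. Koike and V. Laheurte, \emph{Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$}, arXiv:2609.35355.

\bibitem{Lax} P.~D. Lax, \emph{Integrals of nonlinear equations of evolution and solitary waves}, Comm. Pure Appl. Math. 21 (1968), 467--490.

\bibitem{LL} P.~D. Lax and C.~D. Levermore, \emph{The small dispersion limit of the Korteweg--de Vries equation. I}, Comm. Pure Appl. Math. 36 (1983), 253--290.

\bibitem{Lissy} P. Lissy, \emph{On the cost of fast controls for some families of dispersive or parabolic equations in one space dimension}, SIAM J. Control Optim. 52 (2014), 2651--2676.

\bibitem{Loyola} C. Loyola, \emph{Optimal time and cost of uniform null controllability for a linear Korteweg--de Vries equation with a Neumann control}, arXiv:2612.44050.

\bibitem{MV} F. Merle and L. Vega, \emph{$L^2$ stability of solitons for KdV equation}, Int. Math. Res. Not. (2003), 735--753.

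\bibitem{Miura} R.~M. Miura, \emph{Korteweg--de Vries equation and generalizations. I}, J. Math. Phys. 9 (1968), 1202--1204.

\bibitem{Nguyen} H.-M. Nguyen, \emph{Optimal bounds for the cost of fast controls of a KdV system}, arXiv preprint, February 2026.

\bibitem{Rosier} L. Rosier, \emph{Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain}, ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.

\bibitem{ZF} V.~E. Zakharov and L.~D. Faddeev, \emph{Korteweg--de Vries equation: a completely integrable Hamiltonian system}, Funct. Anal. Appl. 5 (1971), 280--287.

\bibitem{ZL} Y. Zhuo and Z. Liu, \emph{Obstructions to local null controllability of the KdV equation at all critical lengths}, arXiv:2612.11055.

\end{thebibliography}

\end{document}
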